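# The Price of Outlier Protection: Minimax Regret in Online Convex Optimization with Bounded Step Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimizers such as HyAdamC aim both to have $O(\sqrt T)$ regret and to keep outlier gradients from distorting the search direction. We determine how far these goals are compatible. Call an update rule $\delta$-stable if replacing one input gradient by an arbitrary vector, with the others held fixed, changes every step by at most $\delta$. We consider $T$ rounds of online convex optimization with comparators in the Euclidean unit ball and gradients whose $q$th moment is at most one, where $T$ and $q>1$ are known. For $T^{-2}\le\delta\le1$, the minimax regret of $\delta$-stable rules has order
$$T^{\max\{1/2,\,1/q\}}+T(\delta T^2)^{-\min\{1/3,\,\kappa\}}.$$
Here $\kappa=(q-1)/(2q)$ for adversarial gradients. For stochastic gradients, $\kappa=(q-1)/(2q-1)$ if the iterates must stay in the ball, and $\kappa=(q-1)/q$ otherwise. A logarithmic gap remains only in the last model at $q=3/2$. In particular, against adversarial gradients, regret $O(\sqrt T)$ and stability $O(T^{-1/2})$ are compatible if and only if $q\ge3$. Momentum with fixed-scale clipping or Student-t weights cannot achieve both for any finite $q$.

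**Keywords:** online convex optimization; momentum; outlier gradients; heavy tails; regret lower bounds

## 1. Introduction

A single abnormal gradient can turn a momentum method away from a good search direction. Kim and Choi [1] designed HyAdamC to resist this effect. Following TAdam [2], it raises its momentum coefficient when the new gradient is far from the current momentum. They note that this principle, their Equation (11), has many possible implementations. They also state an $O(\sqrt T)$ regret bound for bounded gradients on a bounded domain.

Their analysis does not measure the distortion that remains. Yet some must remain, because a rule that no gradient can influence cannot learn. Moreover, a large gradient may carry useful information. We therefore ask how small the distortion can be, at a given regret, over all update rules.

We answer this question for convex losses, comparators in the unit ball, and a known horizon and moment bound. Our contributions are as follows.

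- First, we prove lower bounds for all update rules in three gradient models. Heavy tails stop increasing the regret term due to stability at three moments, two moments, and $3/2$ moments, respectively.
- Second, we construct rules that match these bounds up to dimension-free constants, apart from a logarithmic factor at one value of $q$ in one model. They spread a large gradient over many steps and discard information only above a high threshold.
- Third, we prove that momentum with fixed-scale clipping or Student-t weights is polynomially suboptimal. With three moments and $O(\sqrt T)$ regret, its distortion is $\Omega(T^{-1/4})$, whereas the optimum is $\Theta(T^{-1/2})$.

Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 states the main theorem and proves the upper bounds. Section 5 proves the lower bounds. Sections 6 and 7 discuss the results and conclude.

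## 2. Preliminaries

Let $F$ be the closed Euclidean unit ball in $\mathbb R^d$. Throughout,
$$T\ge2,\qquad q>1,\qquad T^{-2}\le\delta\le1,\qquad N=\delta T^2.$$
We write $\operatorname{clip}_r$ for the projection onto the ball of radius $r$.

An *optimizer* is a sequence of measurable maps $w_t=w_t(g_1,\dots,g_{t-1})$, defined for all inputs. It may depend on $T$, $q$, and $\delta$. Its step at round $t$ is $u_t=w_{t+1}-w_t$. It is **$\delta$-stable** if
$$\|u_t(g)-u_t(g')\|\le\delta\quad\text{for all }t\le T \tag{1}$$
whenever the sequences $g$ and $g'$ differ in one position. The replaced gradient may have any size. This is a worst-case version of the distortion illustrated in Figure 4 of [1].

For convex losses $f_t:\mathbb R^d\to\mathbb R$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T f_t(w_t)-\min_{w\in F}\sum_{t=1}^T f_t(w).$$
Write $\mathbb E_t$ for expectation conditional on the rounds before $t$. We use three models.

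- **Model A (adversarial).** The iterates lie in $F$, $g_t\in\partial f_t(w_t)$, and $\sum_t\|g_t\|^q\le T$. Large gradients may arrive in bursts.
- **Model B (stochastic, constrained).** The iterates lie in $F$, and the losses are fixed in advance. The gradients satisfy $\mathbb E_tg_t\in\partial f_t(w_t)$ and $\mathbb E_t\|g_t\|^q\le1$.
- **Model C (stochastic, unconstrained).** This is Model B, except that the iterates may leave $F$.

Both treatments of the domain occur in [1]: the regret analysis assumes bounded iterates, while the algorithm has no projection.

In each model, convexity gives $R_T\le\mathbb E\sum_t\langle g_t,w_t-w^*\rangle$, where $w^*\in F$ is a best comparator. By Jensen's inequality, the moment condition for $q$ implies the same condition for smaller orders.

## 3. Related Work

### 3.1. Robust Momentum

TAdam [2] and HyAdamC [1] use Student-t weights, while centered clipping [3] clips the difference between a new vector and a reference estimate. Patitucci and Mokhtari [4] bound the response of a variance-normalized momentum method in a gradient-spike model. Van Erven et al. [5] filter outliers and measure regret only on the remaining rounds. Our regret includes all rounds. Condition (1) is an analogue, for optimizer steps, of Hampel's gross-error sensitivity [6].

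The closest algorithmic work is U-Clip, by Elesedy and Hutter [7]. It stores the clipped part of a gradient for later use and has $O(\sqrt T)$ regret for bounded stochastic gradients. We use its buffer in Section 4.3. We also borrow the use of several momentum time scales from [8] and the elastic coupling of iterates from [9].

### 3.2. Regret with Heavy Tails or Limited Movement

Without a stability requirement, the optimal stochastic regret for $1<q\le2$ has order $T^{1/q}$. The lower bound is classical [10], and Liu [11] shows that standard algorithms attain it on bounded domains. In that problem, moments beyond the second do not improve the rate.

Wang et al. [12] study regret under a budget on total movement. Romano, Zaffran, and Tibshirani [13] show that momentum smooths the iterate path while preserving gradient equilibrium. These works measure movement along one trajectory, whereas (1) compares two trajectories. To our knowledge, the minimax regret under (1) has not been determined before.

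## 4. Proposed Methods

### 4.1. Introduction

For $X\in\{A,B,C\}$, define
$$\rho_X=\max\{T^{1/2},\ T^{1/q},\ TN^{-1/3},\ TN^{-\kappa_X}\},$$
where
$$\kappa_A=\frac{q-1}{2q},\qquad \kappa_B=\frac{q-1}{2q-1},\qquad \kappa_C=\frac{q-1}{q}.$$
Let $R_X^*$ be the infimum, over $\delta$-stable optimizers, of the worst-case regret in Model $X$.

**Theorem 1.** *For all $d\ge1$, $T\ge2$, $q>1$, and $T^{-2}\le\delta\le1$, each model satisfies $R_X^*\ge\rho_X/30$. Moreover,*
$$R_A^*\le86\rho_A,\qquad R_B^*\le163\rho_B,\qquad
R_C^*=\begin{cases}O_q(\rho_C),&q\ne3/2,\\ O\big(\rho_C(\log T)^{2/3}\big),&q=3/2.\end{cases}$$
*No constant depends on $d$.*

The upper bounds are Theorems 2–4, and the lower bounds follow from Lemmas 2–5. Solving for $\delta$ gives Table 1.

**Table 1.** Consequences of Theorems 1 and 5. The last column assumes a fixed $q\ge2$.

| Setting | Exponent $\kappa$ | $\kappa=1/3$ at | Least $\delta$ allowing $O(\sqrt T)$ regret |
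|---|---|---|---|
| Model A | $(q-1)/(2q)$ | $q=3$ | $\Theta(T^{-\min\{1/2,\,(q-2)/(q-1)\}})$ |
| Model B | $(q-1)/(2q-1)$ | $q=2$ | $\Theta(T^{-1/2})$ |
| Model C | $(q-1)/q$ | $q=3/2$ | $\Theta(T^{-1/2})$ |
| Fixed-scale down-weighting (lower bound) | $(q-1)/(3q-2)$ | no finite $q$ | $\Omega(T^{-(q-2)/(2q-2)})$ |

Our first two methods share a dual averaging update [14]. Put $\Phi(y)=\sqrt{1+\|y\|^2}$ and $\varphi(y)=\nabla\Phi(y)=y/\Phi(y)\in F$. Given $\eta,\tau>0$, let
$$\hat g_t=\operatorname{clip}_\tau(g_t),\qquad a_t=\|\hat g_t\|.$$
Each method computes a momentum $m_t$ from $\hat g_1,\dots,\hat g_t$ and sets
$$y_1=0,\qquad y_{t+1}=y_t-\eta m_t,\qquad w_t=\varphi(y_t). \tag{2}$$
Its *backlog* is $e_t=\sum_{s<t}(\hat g_s-m_s)$.

**Lemma 1.** *For every $w^*\in F$, update (2) satisfies*
$$\sum_t\langle g_t,w_t-w^*\rangle\le\frac1\eta+\sum_t\Big[\frac\eta2a_t^2+\eta a_t\|e_t\|+2(\|g_t\|-\tau)_+\Big]. \tag{3}$$
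*Any two runs satisfy*
$$\|u_t-u_t'\|\le\eta\|m_t-m_t'\|+3\eta\|m_t'\|\max_s\|y_s-y_s'\|. \tag{4}$$

**Proof.** The Jacobian $D\varphi=(I-\varphi\varphi^\top)/\Phi$ has norm at most one. It is 3-Lipschitz, because $1/\Phi$ is 1-Lipschitz, $I-\varphi\varphi^\top$ is 2-Lipschitz, and both have norm at most one. Inequality (4) now follows from
$$u_t=-\eta\int_0^1D\varphi\big((1-x)y_t+xy_{t+1}\big)m_t\,dx.$$

Let $\tilde y_t=-\eta\sum_{s<t}\hat g_s=y_t-\eta e_t$. By smoothness,
$$\Phi(\tilde y_{t+1})\le\Phi(\tilde y_t)-\eta\langle\hat g_t,\varphi(\tilde y_t)\rangle+\eta^2a_t^2/2.$$
Sum over $t$, using $\Phi(0)=1$ and $\Phi(\tilde y_{T+1})\ge\langle\tilde y_{T+1},w^*\rangle$. This gives
$$\sum_t\langle\hat g_t,\varphi(\tilde y_t)-w^*\rangle\le\frac1\eta+\frac\eta2\sum_ta_t^2.$$
Finally, $\|w_t-\varphi(\tilde y_t)\|\le\eta\|e_t\|$ and $\|w_t-w^*\|\le2$, which proves (3). □

### 4.2. Size-Dependent Memory for Adversarial Gradients

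In HyAdamC, an outlier changes the coefficient applied to the entire past. Our first method gives each gradient its own coefficient, with memory roughly proportional to its norm.

> **Algorithm 1.** Set $\eta=1/\rho_A$, $r=\delta/(4\eta)$, and $\tau=\sqrt\delta/(6\eta)$. Start all $m^j$ at zero. At round $t$:
> 1. Let $W_t$ be the least element of $\{1,2,4,\dots\}$ with $a_t\le rW_t$.
> 2. For each $j\ge0$, set $m_t^j=(1-2^{-j})m_{t-1}^j+2^{-j}\hat g_t\mathbf 1\{W_t=2^j\}$.
> 3. Apply (2) with $m_t=\sum_jm_t^j$.

Since $\tau/r\le T$, at most $2+\log_2T$ buffers are ever nonzero.

**Theorem 2.** *Algorithm 1 is $\delta$-stable and has regret at most $86\rho_A$ in Model A.*

**Proof.** *Stability.* Put $\beta_s=1-1/W_s$. Then
$$m_t=\sum_{s\le t}\beta_s^{t-s}\hat g_s/W_s,\qquad e_t=\sum_{s<t}\beta_s^{t-s}\hat g_s.$$
Replacing one gradient therefore changes each $m_t$ by at most $2r$ and each $y_t$ by at most $2\eta\tau$.

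Let $J\ge0$ be least with $\tau\le2^Jr$. We have $\|m_t^J\|\le\tau$ and $\sum_{j<J}\|m_t^j\|\le\sum_{j<J}2^jr\le2\tau$. Hence $\|m_t\|\le3\tau$, and (4) is at most $2\eta r+18\eta^2\tau^2=\delta$.

*Backlog.* Extend $(a_t)$ by zeros, and set $a_s^*=\sup_{n\ge1}n^{-1}\sum_{i=1}^na_{s+i}$. The one-sided Hardy–Littlewood maximal inequality [15] states that $\|a^*\|_p\le\frac p{p-1}\|a\|_p$ for nonnegative sequences and $p>1$. Summation by parts gives
$$\sum_{i\ge1}\beta_s^ia_{s+i}\le a_s^*\sum_{i\ge1}\beta_s^i=(W_s-1)a_s^*\le\frac{2a_sa_s^*}{r}.$$
By Hölder's inequality and the maximal inequality with $p=3$,
$$\eta\sum_ta_t\|e_t\|\le\frac{2\eta}r\sum_sa_s^2a_s^*\le\frac{3\eta}r\sum_sa_s^3=\frac1{3\tau^2}\sum_sa_s^3. \tag{5}$$

*Regret.* Write $\rho=\rho_A$. Since $\rho$ is the same for all $q\ge3$, we may assume $q\le3$. Both $a_t^3/\tau^2$ and $(\|g_t\|-\tau)_+$ are at most $\|g_t\|^q\tau^{1-q}$. The inequality $\rho^q\ge T\delta^{-(q-1)/2}$ gives $T\tau^{1-q}\le36\rho$.

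For $p=\min\{q,2\}$, the bounds $a_t\le\rho$ and $T\le\rho^p$ give $\eta\sum_ta_t^2\le T\rho^{1-p}\le\rho$. Thus (3) is at most $\rho+\rho/2+(7/3)\cdot36\rho\le86\rho$. □

### 4.3. Rotating Buffers for Stochastic Gradients

Under a conditional moment bound, bursts are unlikely. We exploit this by sending successive gradients to separate U-Clip buffers [7].

> **Algorithm 2.** Set $\eta=1/\rho_B$, $r=\delta/(4\eta)$, $K=\lceil2/r\rceil$, and $\tau=1/(6\eta K)$. Start $b^0,\dots,b^{K-1}$ at zero. At round $t$:
> 1. Add $\hat g_t$ to $b^{\,t\bmod K}$.
> 2. Set $m_t=\sum_j\operatorname{clip}_r(b^j)$, and replace each $b^j$ by $b^j-\operatorname{clip}_r(b^j)$.
> 3. Apply (2).

**Theorem 3.** *Algorithm 2 is $\delta$-stable and has regret at most $163\rho_B$ in Model B.*

**Proof.** *Stability.* A replacement affects only one buffer, so it changes $m_t$ by at most $2r$. The backlog is the sum of the buffers. Since $I-\operatorname{clip}_r$ is nonexpansive, it changes by at most $2\tau$. Therefore $y_t=\eta e_t-\eta\sum_{s<t}\hat g_s$ changes by at most $4\eta\tau$. As $\|m_t\|\le Kr$, bound (4) is at most $2\eta r+12\eta^2Kr\tau=\delta$.

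*Backlog.* Since $\rho=\rho_B$ is the same for all $q\ge2$, assume $q\le2$. Then $\mathbb E_ta_t\le1$ and $\mathbb E_ta_t^2\le\tau^{2-q}$. We use the standard second-moment argument for queues [16].

Let $Z_t$ be the norm of buffer $t\bmod K$ just before it receives $\hat g_t$. It makes $K$ releases before its next arrival, and $Kr\ge2$. Continuing the releases after round $T$ if necessary, we get $Z_{t+K}\le(Z_t+a_t-2)_+$. Hence
$$\mathbb EZ_{t+K}^2\le\mathbb EZ_t^2-2\mathbb EZ_t+\tau^{2-q}+4.$$
Since $Z_1=\dots=Z_K=0$, summing gives $\sum_{t\le T}\mathbb EZ_t\le T(\tau^{2-q}/2+2)$. During the $K$ rounds following arrival $t$, that buffer contributes at most $Z_t+a_t$ to the backlog. Thus
$$\mathbb E\sum_ta_t\|e_t\|\le\sum_t\mathbb E\|e_t\|\le KT(\tau^{2-q}/2+3).$$

*Regret.* Insert this into (3) and use $\eta\le\eta K=1/(6\tau)$. For $\tau\ge1$, we obtain $R_T\le\rho+3T\tau^{1-q}$. For $\tau<1$, the same bound follows from $R_T\le2T$.

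Finally, $1/\tau\le54\max\{\rho^{-1},(\delta\rho^2)^{-1}\}$. Together with $\rho^q\ge T$ and $\rho^{2q-1}\ge T\delta^{1-q}$, this gives $T\tau^{1-q}\le54\rho$. □

### 4.4. Elastic Coupling for Unconstrained Iterates

For $q\ge2$ we have $\rho_C=\rho_B$, so Algorithm 2 also settles Model C. Assume now that $1<q<2$. Set $\rho=\rho_C$, multiplied by $(\log_2T)^{2/3}$ if $q=3/2$. If $\rho\ge T/4$, the constant rule $w_t=0$ has regret at most $T\le4\rho$.

Otherwise, put $\tau=(T/\rho)^{1/(q-1)}>4$. The definition of $\rho_C$ gives
$$T\tau^{1-q}=\rho,\qquad\tau\le\rho,\qquad\tau\le\delta\rho T,\qquad T\le\delta\rho_C^3. \tag{6}$$
Choose $J\ge0$ with $\tau/8<2^J\le\tau/4$. Class 0 consists of gradients of norm at most one. For $1\le j\le J$, class $j$ consists of those with norm in $(2^{j-1},2^j]$. Larger gradients are discarded.

Let $g_t^j$ equal $g_t$ if it is in class $j$, and zero otherwise. Then
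$$\mathbb E_t\|g_t^j\|\le\mu_j:=2^{1+j(1-q)},\qquad\mathbb E_t\|g_t^j\|^2\le\nu_j:=2^{j(2-q)}.$$
Define
$$\lambda_j=\min\{\tfrac12,\delta\rho2^{-j-3}\},\qquad c_j=\nu_j+\frac{\mu_j^2}{\lambda_j},\qquad S=\sum_{j=0}^J\sqrt{c_j},\qquad\pi_j=\frac{\sqrt{c_j}}S.$$
Each class moves its own copy $z^j$ of the iterate.

> **Algorithm 3.** Set $\gamma=T/(T+1)$, and start $w,z^0,\dots,z^J$ at zero. At round $t$, with $D_j=z_t^j-w_t$, set
> $$w_{t+1}=\gamma\Big(w_t+\sum_j\pi_j\lambda_jD_j\Big),\qquad z_{t+1}^j=\gamma\Big(z_t^j-\lambda_jD_j-\frac{g_t^j}{\rho\pi_j}\Big).$$

**Theorem 4.** *For $1<q<2$ and $\rho<T/4$, Algorithm 3 is $\delta$-stable and has regret $O_q(\rho)$ in Model C.*

**Proof.** Write $X_t=(w_t,z_t^0,\dots,z_t^J)$. Let $P$ be the linear map obtained by omitting the gradients and the factor $\gamma$ from the update.

*Stability.* By the triangle inequality, $P$ is nonexpansive in the norm $\|X\|_\pi=\|w\|+\sum_j\pi_j\|z^j\|$. The state is a sum of separate responses to the gradients.

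A class-$j$ gradient creates a state $X$ supported on $z^j$, with $\|X\|_\pi\le2^j/\rho$. This does not move $w$ immediately. The later increments of the response are $(\gamma P)^i(\gamma P-I)X$. Since $\|(P-I)X\|_\pi=2\lambda_j\|X\|_\pi$, their norms are at most
$$(2\lambda_j+1/T)2^j/\rho\le\delta/2,$$
by (6). A replacement removes one response and adds another, so (1) holds.

*Regret.* Define
$$V(X)=\frac\rho2\Big(\|w-w^*\|^2+\sum_j\pi_j\|z^j-w^*\|^2\Big),$$
so that $V(0)\le\rho$. Expanding the squares and applying Jensen's inequality gives
$$V(PX_t)-V(X_t)\le-\rho\sum_j\pi_j(\lambda_j-\lambda_j^2)\|D_j\|^2\le-\frac\rho2\sum_j\pi_j\lambda_j\|D_j\|^2.$$
For $Y_t=X_{t+1}/\gamma$, we also have
$$V(Y_t)-V(PX_t)=\sum_j\Big[-\langle g_t^j,w_t-w^*+(1-\lambda_j)D_j\rangle+\frac{\|g_t^j\|^2}{2\rho\pi_j}\Big].$$
Take conditional expectations and use $\mu_jx-\rho\pi_j\lambda_jx^2/2\le\mu_j^2/(2\rho\pi_j\lambda_j)$. Since $\sum_jc_j/\pi_j=S^2$,
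$$\Big\langle\mathbb E_t\sum_jg_t^j,\,w_t-w^*\Big\rangle\le V(X_t)-\mathbb E_tV(Y_t)+\frac{S^2}{2\rho}. \tag{7}$$

Convexity of $V$ gives $V(Y_t)\ge(1+1/T)V(X_{t+1})-\rho/T$. Consequently,
$$\sum_t[V(X_t)-V(Y_t)]\le3\rho-\frac1T\sum_tV(X_t).$$
The discarded part of $g_t$ has conditional mean of norm at most $2^{J(1-q)}\le8\rho/T$. Its contribution to the regret in round $t$ is at most
$$(8\rho/T)\|w_t-w^*\|\le(V(X_t)+32\rho)/T.$$
Adding these contributions to (7) yields $R_T\le35\rho+TS^2/(2\rho)$.

It remains to bound $S$. We have $c_j\le9\cdot2^{j(2-q)}+32\cdot2^{j(3-2q)}/(\delta\rho)$. Summing the square roots gives
$$S^2=O_q\Big(\tau^{2-q}+\frac G{\delta\rho}\Big),\qquad
G=\begin{cases}\tau^{3-2q},&q<3/2,\\(\log_2T)^2,&q=3/2,\\1,&q>3/2.\end{cases}$$
By (6), $T\tau^{2-q}/\rho=\tau\le\rho$. For $q<3/2$, we have $TG/(\delta\rho^2)=\tau/(\delta T)\le\rho$. For $q\ge3/2$, the bound $TG/(\delta\rho^2)\le\rho$ follows from $T\le\delta\rho_C^3$ and the choice of $\rho$. □

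## 5. Lower Bounds

### 5.1. Common Settings

We use losses that depend only on the first coordinate, so it suffices to take $d=1$. Fix an optimizer, and let $R$ be its worst-case regret in the model under discussion.

Suppose that the optimizer is $\delta$-stable and that two input sequences differ at the positions in $I$. Replacing one entry at a time gives
$$|u_t-u_t'|\le\delta\,|I\cap[1,t]|. \tag{8}$$
In particular, if the sequences agree before round $s$, then
$$|w_{s+i}-w_{s+i}'|\le\delta\,i(i+1)/2. \tag{9}$$

The first lemma adapts the block argument for delayed feedback [17]. We state it under a weaker hypothesis for use in Section 5.4.

**Lemma 2.** *Suppose that (9) holds, with some $\delta'>0$ in place of $\delta$, for inputs in $[-1,1]$. Then, in every model,*
$$R\ge\sqrt{T/6}\qquad\text{and}\qquad R\ge\tfrac T5\min\{1,(\delta'T^2)^{-1/3}\}.$$

**Proof.** Increase $\delta'$ if necessary so that $\delta'T^2\ge1$. Use $n=\lfloor T/W\rfloor$ blocks of length $W\le T$, followed by zero losses. In block $k$, the loss is $\sigma_kw$, where the $\sigma_k$ are independent uniform signs.

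Compare the two signs of a block, conditional on the earlier blocks. By (9), the expected loss in that block is at least
$$-\frac{\delta'}2\sum_{i=0}^{W-1}\frac{i(i+1)}2=-\frac{\delta'(W^3-W)}{12}. \tag{10}$$
The best comparator has loss $-W|\sum_k\sigma_k|$. The sum of signs has second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{n/3}$. Since $T/(2W)\le n\le T/W$,
$$R\ge\sqrt{TW/6}-\delta'T(W^2-1)/12.$$
Taking $W=1$ proves the first claim. Put $W_0=T(\delta'T^2)^{-2/3}$. If $W_0<1$, the first claim implies the second. Otherwise, take $W=\lfloor W_0\rfloor\ge W_0/2$ and use $12^{-1/2}-12^{-1}>1/5$. □

### 5.2. Bursts of Outliers

**Lemma 3.** *In Model A, every $\delta$-stable optimizer has $R\ge\frac{11}{24}TN^{-\kappa_A}\ge\frac{11}{24}T^{1/q}$.*

**Proof.** Let $n=\lfloor\delta^{-1/2}\rfloor\in[1,T]$ and $M=(T/n)^{1/q}$. For a uniform sign $\sigma$, use the loss $\sigma Mw$ in the first $n$ rounds and zero afterward. The moment condition holds. The calculation in (10), which under (1) applies to gradients of any size, gives
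$$R\ge Mn-\frac{M\delta n^3}{12}\ge\frac{11}{12}T^{1/q}n^{1-1/q}\ge\frac{11}{24}T^{1/q}\delta^{-\kappa_A}.$$
Finally, $T^{1/q}\delta^{-\kappa_A}=TN^{-\kappa_A}$ and $\delta\le1$. □

### 5.3. Scattered Outliers

In this subsection, the $\xi_t$ are independent Bernoulli variables with mean $p$. Instances indexed by $\sigma=\pm1$ use the same $\xi_t$, and $x_t^\sigma$ denotes the expected iterate in instance $\sigma$.

**Lemma 4.** *In Models B and C, every $\delta$-stable optimizer has $R\ge T^{1/q}/4$ and $R\ge\frac34TN^{-\kappa_C}$.*

**Proof.** The first bound is the classical argument of [10]. Take $p=1/(2T)$, $M=p^{-1/q}$, $f_t(w)=pM|w-\sigma|$, and $g_t=M\xi_t\operatorname{sign}(w_t-\sigma)$. With probability at least $1/2$, all $\xi_t$ vanish, and the iterates do not depend on $\sigma$. The losses are nonnegative and $|w-1|+|w+1|\ge2$, so $R\ge pMT/2\ge T^{1/q}/4$.

For the second bound, take $p=1/N$, $M=p^{-1/q}$, and $\varepsilon=pM=N^{-\kappa_C}$. Use
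$$f_t(w)=\sigma\varepsilon w,\qquad g_t=\sigma M\xi_t. \tag{11}$$
By (8), $x_t^--x_t^+\le\delta pT^2/2=1/2$. The two regrets sum to $\varepsilon\sum_t(2-x_t^-+x_t^+)\ge3\varepsilon T/2$. □

A boundary forces a stronger bound. Outliers must first separate two trajectories. A common drift must then bring both to the same boundary point, and this requires different steps.

**Lemma 5.** *In Model B, every $\delta$-stable optimizer has $R\ge TN^{-\kappa_B}/30$.*

**Proof.** Set
$$H=\lfloor T/2\rfloor,\qquad p=N^{-q/(2q-1)},\qquad M=\tfrac15p^{-1/q},\qquad\varepsilon=pM=\tfrac15N^{-\kappa_B}.$$
Then $p\varepsilon=1/(5N)$, and $L=\lceil5\varepsilon H\rceil$ is at most $H$. Since $H\ge T/3$, it suffices to prove $R\ge\varepsilon H/2$.

Use (11) for $H$ rounds, followed by zero losses and gradients. If $x_t^--x_t^+<1$ for every $t\le H$, the two regrets sum to at least $\varepsilon H$, and we are done.

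Otherwise, fix $s\le H$ with $x_s^--x_s^+\ge1$. Keep both instances unchanged before round $s$. In both, use $f_t(w)=w$ and $g_t=1$ for $s\le t<s+L$, and zero afterward. The index $s$ is deterministic, so these losses are fixed in advance.

The new gradient sequences differ in at most $pH$ positions in expectation. By (8), for $s\le t<s+L$,
$$x_t^--x_t^+\ge1-\delta pH(L-1)\ge1-5\delta p\varepsilon H^2\ge3/4.$$
Feasibility gives $x_t^+\ge-1$, so $x_t^-+1\ge3/4$. Compare the optimizer in instance $\sigma=-1$ with the point $-1$. Each round before $s$ contributes at least $-2\varepsilon$. Hence $R\ge3L/4-2\varepsilon H\ge\varepsilon H/2$. □

This completes the proof of Theorem 1.

### 5.4. Comparison with Down-Weighting Methods

In one dimension, fix a scale $\theta>0$, and let $\psi(x)$ be either $\operatorname{clip}_\theta(x)$ or the Student-t score $x/(1+x^2/\theta^2)$. Starting from $m_0=w_1=0$, consider either momentum rule
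$$m_t=m_{t-1}+(1-\beta)\psi(g_t-m_{t-1})\quad\text{or}\quad m_t=\beta m_{t-1}+(1-\beta)\psi(g_t), \tag{12}$$
followed by $w_{t+1}=\Pi(w_t-\alpha_tm_t)$. Here $0\le\beta<1$, and $(\alpha_t)$ is a fixed nonincreasing positive sequence. The map $\Pi$ is the projection onto $F$, or the identity in Model C.

The first rule with the Student-t score is the first momentum of HyAdamC with its accumulated weight $Q>0$ and second momentum $v$ held fixed. Indeed, Equations (10), (12), and (13) of [1] give $1-\beta=2/(Q+2)$ and $\theta^2=(v+\epsilon)(Q+2)/Q$, where $\epsilon$ is its stabilizing constant.

**Theorem 5.** *Let $T^{-2}\le\delta<1$ and $\kappa_0=(q-1)/(3q-2)$. In each model, every $\delta$-stable method of the form (12) has*
$$R\ge TN^{-\kappa_0}/16,$$
*however $\theta$, $\beta$, and $(\alpha_t)$ are chosen in terms of $T$, $q$, and $\delta$.*

**Proof.** In both rules, $m_t$ lies in the convex hull of $0,g_1,\dots,g_t$. Put $M=\max\{1,2\theta\}$.

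*Case 1: $M>N^{1/(3q-2)}$.* Here $M=2\theta$. Compare $g_1=0$ with $g_1=\theta$. Since $\psi(\theta)\ge\theta/2$ and $\delta<1$, stability forces $\alpha_1(1-\beta)\le2\delta/\theta$.

For inputs in $[-1,1]$, we have $|m_t-m_{t-1}|\le2(1-\beta)$. Two runs that agree before round $s$ therefore satisfy $|m_{s+i}-m_{s+i}'|\le4(1-\beta)(i+1)$. Since $\Pi$ is nonexpansive, (9) holds on these inputs with $\delta'=8\delta/\theta$. Now $\delta'T^2=16N/M<16N^{3\kappa_0}$, and Lemma 2 gives $R\ge TN^{-\kappa_0}/13$.

*Case 2: $M\le N^{1/(3q-2)}$.* There is an $x\in(0,M/2]$ with $\psi(x)=\psi(M)$. Take $x=M/2$ for clipping and $x=\theta^2/M$ for the Student-t score. Put $h=(M-x)/2\ge M/4$.

Let $k_t=m_{t-1}$ for the first rule and $k_t=0$ for the second. Let $\zeta_t=1$ if $k_t\ge0$, and $\zeta_t=-1$ otherwise. With $\bar g_t=k_t-\zeta_t(M+x)/2$, draw
$$g_t=\begin{cases}\bar g_t+\sigma h&\text{with probability }p,\\-\bar g_t&\text{with probability }p,\\0&\text{otherwise.}\end{cases}$$
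Then $\mathbb E_tg_t=\sigma ph$. The two values $\bar g_t\pm h$ are $k_t-\zeta_tx$ and $k_t-\zeta_tM$, which produce the same momentum update. Use the same draws for both signs. By induction, $|g_t|,|m_t|\le M$, and the iterates do not depend on $\sigma$.

In Models B and C, take $p=M^{-q}/2$ and $f_t(w)=\sigma phw$. The moment condition holds, and averaging over $\sigma$ gives $R\ge phT\ge TM^{1-q}/8$.

In Model A, take $p=1/2$ and $f_t(w)=g_tw$ for $n=\lfloor TM^{-q}\rfloor$ rounds, followed by zero losses. Averaged over the draws and $\sigma$, the optimizer has loss zero, while the comparator $-\sigma$ has loss $-nh/2$. If $n\ge1$, this gives $R\ge TM^{1-q}/16$. If $n=0$, then $TM^{1-q}<T^{1/q}$, and Lemma 3 gives the same bound.

In all models, $M^{1-q}\ge N^{-\kappa_0}$ completes the proof. □

## 6. Discussions

We interpret the results model by model.

- **Model A.** A gradient of size $M$ needs memory proportional to $M$ to keep its effect on each step bounded. This turns the usual quadratic cost into the cubic cost (5). By Lemma 3, no other rule achieves the bounded-gradient trade-off with fewer than three moments.
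- **Model B.** Two conditional moments already give the trade-off of bounded gradients. With fewer, the boundary creates the additional obstruction in Lemma 5.
- **Model C.** Removing the boundary lowers the threshold to $3/2$. For example, at $q=7/4$ and $\delta=1/T$, the minimax regret is $\Theta(T^{7/10})$ with constrained iterates and $\Theta(T^{2/3})$ without the constraint. The comparator set is the same in both cases.

The results have several limits. Condition (1) holds the other gradients fixed, so it does not measure later gradient changes caused by a changed trajectory. It is also required on all input sequences, including atypical ones. The algorithms know $T$, $q$, and the moment bound, and the constrained upper bounds are proved for the Euclidean ball.

Theorem 5 concerns fixed scales. Full HyAdamC, with evolving $Q$, $v$, and velocity controls, is covered by the general lower bounds of Theorem 1. We do not use the regret bound stated in [1], and we make no claim about the accuracy of trained neural networks.

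## 7. Conclusions

We determined the order of the regret needed to limit the effect of one gradient on every step, in three convex models and up to one logarithmic factor. No choice of adaptive coefficient or velocity control can beat these bounds. Rules that spread large gradients over time attain them, while fixed-scale down-weighting can lose a polynomial factor. It remains open whether the logarithm at $q=3/2$ in Model C is necessary, and whether the same rates are attainable when the moment bound is unknown.
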